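\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\setR}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Limits of Strong Monotonicity for Multiobjective\\ Accelerated Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Monotone versions of the multiobjective FISTA approach weak
Pareto optimality with rate $O(1/k^2)$, whether one objective (weak
monotonicity) or every objective (strong monotonicity) is kept from
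increasing at each step. We ask if Pareto optimality itself, measured
by Benson's gap, can be approached as quickly. We consider smooth
convex problems with known bounds on the standard constants, started
at a known positive margin from weak Pareto optimality. Rates must be
uniform in the dimension, and the number $k$ of oracle calls is not
given in advance. Weak monotonicity still permits $O(1/k^2)$. We prove
that strong monotonicity permits no rate at all, even for two
objectives and randomized first-order methods with unrestricted trial
points. For convex quadratic objectives and deterministic methods, it
permits $O(1/k^2)$ with two objectives but not $o(1/k^{\sqrt5-1})$ with
three, and the best exponent tends to exactly $1$ as the number of
objectives grows.
\end{abstract}

Our subject is the multiobjective problem
\begin{equation}
  \label{eq:MOP}\tag{MOP}
  \min_{x\in\setR^n}\quad F(x)\coloneqq(F_1(x),\ldots,F_m(x))^\top,
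\end{equation}
where every $F_i\colon\setR^n\to\setR$ is convex and has an
$L$-Lipschitz gradient. It is a special case of the composite problem
$F_i=f_i+g_i$, so our lower bounds apply to that problem too.

Classical descent methods for~\eqref{eq:MOP}, such as~\cite{FS00},
never increase an objective. The extension of FISTA~\cite{BT09a} by
Tanabe et al.~\cite{TFY23} gives up this property and attains the rate
$O(1/k^2)$ for a merit function $u_0$. Building on MFISTA~\cite{BT09b},
Nishimura, Fukuda and Yamashita~\cite{NFY22} distinguished \emph{weak}
from \emph{strong} monotonicity. They proved that their weakly monotone
method satisfies $F(x^k)\le F(x^0)$ and $u_0(x^k)\le 2LR/(k+1)^2$,
where $R$ is a squared distance to the solutions, and they examined the
strongly monotone variant numerically. Nguyen~\cite{Ngu26}, working with
probability measures lifted to a Hilbert space, has since obtained the
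same bound with the strong test. As far as $u_0$ is concerned, the two
notions therefore give the same rate.

However, $u_0$ certifies only weak Pareto optimality. For
$F_1(x)=(x-2)^2/2$ and $F_2(x)=\max\{1-x,0\}^2/2$, with $x^0=0$ and unit
stepsize, both methods of~\cite{NFY22} stop at $x=1$, whereas the only
Pareto optimal point is $x=2$. Here we study how far their guarantee can
be improved when $u_0$ is replaced by the gap $p$ of
Benson~\cite{Ben78}, which vanishes exactly at Pareto optimal points.
We assume that $L$, $R$, a positive lower bound on $u_0(x^0)$ and an
upper bound on $p(x^0)$ are known. As in~\cite{NFY22}, we seek bounds
that hold for all $k$ along one run and do not depend on $n$.

Under weak monotonicity, standard tools give $p(x^k)=O(1/k^2)$ together
with $F(x^k)\le F(x^0)$. Our main results concern strong monotonicity.
\begin{itemize}
\item[(i)] For every $m\ge2$, no strongly monotone first-order method,
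  deterministic or randomized, makes the worst-case gap tend to zero.
  This already holds if any two objectives must be nonincreasing at
  each step (Theorem~\ref{thm:norate}).
\item[(ii)] For convex quadratics with $m\ge3$, no deterministic
  strongly monotone method has rate $o(k^{-2\theta_m})$, where
  $2\theta_3=\sqrt5-1$ and $2\theta_m$ tends to $1$ exponentially fast
  (Theorem~\ref{thm:quadlower}).
\item[(iii)] For convex quadratics, strongly monotone methods attain
  $O(\log^4k/k)$ for every $m$, and $O(1/k^2)$ for $m=2$
  (Theorems~\ref{thm:quadupper} and~\ref{thm:two}).
\end{itemize}
The obstruction is that a strongly monotone method imposes the
constraint $F(x)\le F(x^k)$ on all its later iterates. The Slater margin
of this constraint is $u_0(x^k)$, and our examples force the method to
use up this margin before it can see where the margin is needed.

The closest multiobjective lower bounds that we know are those of
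Sampaio~\cite{Sam25}. They transfer scalar examples to Pareto
stationarity and do not involve monotonicity. Lower bounds under fixed
affine constraints are given in~\cite{OX21}, whereas our constraints are
created by the method. We borrow the resisting oracle and the chain
quadratic from~\cite{NY83,Nes18}, and the use of flat regions and
alternating links against randomized methods from~\cite{WS16}.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:lower}
contains the examples and the lower bounds. The methods are stated in
Section~\ref{sec:methods} and analyzed in Section~\ref{sec:conv}.
Section~\ref{sec:final} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

Inequalities between vectors are componentwise, and $\norm{\cdot}$ is
the Euclidean norm. A point $x$ is Pareto optimal if $F(z)\le F(x)$
implies $F(z)=F(x)$, and weakly Pareto optimal if no $z$ satisfies
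$F(z)<F(x)$. We write
\[
S(x)\coloneqq\frac1m\sum_{i=1}^mF_i(x),\qquad
\Phi_x(z)\coloneqq\max_i\big(F_i(z)-F_i(x)\big),
\]
and $\Omega\coloneqq\{x\mid F(x)\le F(x^0)\}$. The merit function used
in~\cite{NFY22,TFY23} and the (averaged) Benson gap are
\[
u_0(x)\coloneqq-\inf_z\Phi_x(z),\qquad
p(x)\coloneqq\sup\{S(x)-S(z)\mid F(z)\le F(x)\}.
\]
We have $0\le u_0\le p$, and neither function increases when $F(x)$
decreases. No objective can be improved at $x$ by more than $mp(x)$
without worsening another one.

Throughout, we make the assumption of~\cite{NFY22}, with $X^*$ denoting
the set of weakly Pareto optimal points:
\begin{itemize}
\item[(A)] For each $x\in\Omega$ there is $x^*\in X^*$ with
  $F(x^*)\le F(x)$, and each value in $F(X^*\cap\Omega)$ is taken at
  some point $z$ with $\norm{z-x^0}^2\le R$.
\end{itemize}
By compactness, any continuous nondecreasing function of $F$ then attains
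its minimum on $\{z\mid F(z)\le F(x)\}$, for every $x\in\Omega$. In
particular, $u_0(x)$ and $p(x)$ are attained.

For $0<\delta\le\Delta$, let $\mathcal C_m(L,R,\delta,\Delta)$ be the
class of pairs $(F,x^0)$, in any dimension, that satisfy (A),
$u_0(x^0)\ge\delta$ and $p(x^0)\le\Delta$. Let
$\mathcal Q_m(L,R,\delta,\Delta)$ be the subclass in which every $F_i$
is a polynomial of degree at most two.

\begin{definition}
A first-order method for one of these classes is given $n$, $m$, $x^0$
and the four parameters. At its $k$-th oracle call it chooses any
$y^k\in\setR^n$, receives $F_i(y^k)$ and $\nabla F_i(y^k)$ for all $i$,
and reports a current point $x^k$. Its choices are measurable functions
of the previous answers and, if it is randomized, of a random seed.
It is called
\begin{itemize}
\item[(a)] strongly monotone if $F_i(x^k)\le F_i(x^{k-1})$ for all $i$,
\item[(b)] weakly monotone if $F_i(x^k)\le F_i(x^{k-1})$ for some $i$,
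\end{itemize}
almost surely, for every $k$ and every problem in the class. Its
worst-case error $e(k)$ is the supremum of $\mathbb E\,p(x^k)$ over the
class.
\end{definition}

As in MFISTA, nothing is required of the trial points $y^k$. We will
need two standard facts. The first is the accelerated method for a
maximum of smooth functions~\cite[Section~2.3]{Nes18}, in the form
of~\cite{BT09a}.

\begin{lemma}
\label{lem:fista}
Let $\Psi=\max_iG_i$, where the finitely many $G_i$ are convex with
$L$-Lipschitz gradients, and suppose that $F(x)\le F(y)$ implies
$\Psi(x)\le\Psi(y)$. Set $z^0=y^1=x^0$, $t_1=1$, and
\begin{gather*}
z^j\coloneqq\argmin_z\ \max_i\big(G_i(y^j)+\inner{\nabla G_i(y^j)}{z-y^j}\big)
+\frac L2\norm{z-y^j}^2,\\
t_{j+1}\coloneqq\frac{1+\sqrt{1+4t_j^2}}2,\qquad
y^{j+1}\coloneqq z^j+\frac{t_j-1}{t_{j+1}}(z^j-z^{j-1}).
\end{gather*}
Then $\mathcal A_j(\Psi)\coloneqq z^j$ satisfies
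$\Psi(z^j)\le\Psi(w)+2LR/(j+1)^2$ for all $w\in\Omega$ and $j\ge1$.
\end{lemma}

\begin{proof}
By (A), we may assume that $\norm{w-x^0}^2\le R$. The descent lemma,
convexity, and the strong convexity of the subproblem give
$\Psi(z^j)\le\Psi(v)+\frac L2(\norm{v-y^j}^2-\norm{v-z^j}^2)$ for all
$v$. Take $v=(1-1/t_j)z^{j-1}+w/t_j$, and put $t_0=0$, $c^0=x^0$ and
$c^j=t_jz^j-(t_j-1)z^{j-1}$. Since $t_j^2-t_j=t_{j-1}^2$ and
$c^{j-1}=t_jy^j-(t_j-1)z^{j-1}$, the quantity
$t_j^2(\Psi(z^j)-\Psi(w))+\frac L2\norm{w-c^j}^2$ is nonincreasing.
Finally, $t_j\ge(j+1)/2$.
\end{proof}

\begin{lemma}
\label{lem:mult}
Let $x\in\Omega$ and $u_0(x)>0$.
\begin{itemize}
\item[(a)] There is $\mu\ge0$ such that, for all $y$,
\[
\Lambda(y)\coloneqq S(y)-S(x)+\sum_i\mu_i\big(F_i(y)-F_i(x)\big)+p(x)\ge0.
\]
\item[(b)] If $0<\rho<u_0(x)/p(x)$ and
$\rho(S(y)-S(x))+(1-\rho)\Phi_x(y)\le-\rho p(x)$, then $F(y)\le F(x)$.
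\end{itemize}
\end{lemma}

\begin{proof}
The problem defining $p(x)$ satisfies Slater's condition, so (a) is
Lagrangian duality. Evaluating $\Lambda$ at a point attaining $u_0(x)$
gives $1+\sum_i\mu_i\le p(x)/u_0(x)$. If $\Phi_x(y)>0$, the left-hand
side in (b) is therefore at least
$-\rho p(x)+(1-\rho p(x)/u_0(x))\Phi_x(y)>-\rho p(x)$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

All our examples divide a chain of hidden coordinates among the
objectives. In the first one, $F_2$ appears to vanish near the
minimizers of $F_1$ until the method has committed to the value zero.

\medskip\noindent\textbf{Problem 1.} Let $m\ge2$, $1\le K<N$, and
$x=(s,\xi_1,\ldots,\xi_N)\in\setR\times(\setR^d)^N$. Given unit vectors
$q_1,\ldots,q_N\in\setR^d$, put $\omega_0=1$ and
$\omega_j(x)=\inner{q_j}{\xi_j}/v_j$. Here $v_j=K^{-1/2}$ for
$j\in I_1\coloneqq\{1,\ldots,K\}$, and $v_j=N^{-1/2}$ for
$j\in I_2\coloneqq\{K+1,\ldots,N\}$. With $\eta=1/(2N+2)$, define
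\begin{gather*}
H_j=\{x\mid\omega_j(x)\ge\omega_{j-1}(x)-\eta\},\\
D_1=\{x\mid\norm x\le3,\ s\ge2\},\qquad
D_2=\{x\mid\norm x\le4,\ s\ge1\}.
\end{gather*}
For $i\in\{1,2\}$ and $\pi\in\{0,1\}$, let $C_{i\pi}$ be the
intersection of $D_i$ with all $H_j$ such that $j\in I_i$ has parity
$\pi$. Take $x^0=0$,
\[
F_i(x)=\tfrac14\dist(x,C_{i0})^2+\tfrac14\dist(x,C_{i1})^2
\quad(i=1,2),
\]
and $F_i=F_2$ for $i>2$.

\begin{theorem}
\label{thm:norate}
Let $m\ge2$. Consider a possibly randomized first-order method for
$\mathcal C_m(1,25,\frac12,2)$ such that, almost surely, at least two
objectives do not increase at each step. If $e(k_0)\le1/(4m)$, then
\[
e(k)\ge\frac1{64m(k_0+1)^2}\qquad\text{for all }k>k_0.
\]
In particular, every strongly monotone method for this class has
$\liminf_{k\to\infty}e(k)>0$.
\end{theorem}

\begin{proof}
We first check that Problem~1 belongs to the class. The objectives are
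convex with $1$-Lipschitz gradients. The point
$(2,v_1q_1,\ldots,v_Nq_N)$ has squared norm at most $6$ and lies in all
four sets $C_{i\pi}$. It thus minimizes every objective, so $p=S$ and
$u_0=\min\{F_1,F_2\}$. Moreover, $2\le F_1(0)\le3$ and $F_2(0)=1/2$.
Since
\begin{equation}
\label{eq:Di}
F_i(x)\ge\tfrac12\dist(x,D_i)^2\qquad(i=1,2),
\end{equation}
the set $\Omega$ lies in the ball of radius $5$, which gives (A).

Now take $K=k_0+1$ and $N=k+1$, and draw the $q_j$ independently and
uniformly from the unit sphere. If a random point $x$ is independent of
$q_j$, Chebyshev's inequality yields
\begin{equation}
\label{eq:cheb}
\mathbb P\big(\norm x\le4,\ |\omega_j(x)|>\eta/2\big)
\le\frac{64N}{d\eta^2}.
\end{equation}
Consider an auxiliary run with the same seed, in which the $l$-th call
is answered as if all $H_j$ with $j>l$ were absent. In this run, $y^l$
depends only on the seed and $q_1,\ldots,q_{l-1}$, and $x^l$ depends
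only on the seed and $q_1,\ldots,q_l$.

Suppose that $H_j$ is omitted from $C_{i\pi}$ at call $l$. By parity,
the retained constraints involve only $q_1,\ldots,q_{j-2}$. Hence the
projection of $y^l$ onto the enlarged set is independent of
$(q_{j-1},q_j)$, and its norm is at most $4$. By~\eqref{eq:cheb} and a
union bound, the following hold together with probability $1-O(1/d)$,
for fixed $N$:
\begin{itemize}
\item[(a)] for $l<N$, each of these projections satisfies the
  constraints omitted from its set;
\item[(b)] if $\norm{x^{K-1}}\le4$, then $x^{K-1}\in H_j$ for all
  $j\in I_2$;
\item[(c)] if $\norm{x^{N-1}}\le4$, then $\omega_N(x^{N-1})\le\eta$.
\end{itemize}
The oracle's answer is determined by the four projections. Under (a),
they equal the true projections, so the auxiliary and true runs agree
through call $N-1$.

In the true run, $\mathbb E\,F_1(x^{K-1})\le me(k_0)\le1/4$. Hence, with
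probability at least $1/2-O(1/d)$, we have both (a)--(c) and
$F_1(x^{K-1})\le1/2$. On this event, \eqref{eq:Di} gives
$\dist(x^{K-1},D_1)\le1$, and so $x^{K-1}\in D_2$. By (b),
$F_2(x^{K-1})=0$. Any two objectives include a copy of $F_2$, so $F_2$
never increases, and $x\coloneqq x^{N-1}$ also satisfies $F_2(x)=0$.
From (c), we obtain $\omega_K(x)\le(N-K+1)\eta$. The violations
$r_j=\max\{\omega_{j-1}(x)-\omega_j(x)-\eta,0\}$ thus satisfy
\[
\sum_{j=1}^Kr_j\ge1-\omega_K(x)-K\eta\ge\frac12.
\]
For $j\le K$ we have $\dist(x,H_j)^2\ge r_j^2/(2K)$, and constraints of
equal parity involve disjoint variables. Therefore,
\[
mp(x)\ge F_1(x)\ge\frac1{8K}\sum_{j=1}^Kr_j^2\ge\frac1{32K^2}.
\]
Taking expectations and letting $d\to\infty$ proves the bound. The last
assertion follows whether or not such a $k_0$ exists.
\end{proof}

This argument needs a nonconstant objective that is constant on an open
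set, which a quadratic cannot be. For quadratics we use a chain with
several blocks. Fix $J\ge0$ and integers $0=K_0<\cdots<K_{J+1}=N$ with
$K_{b+1}-K_b\ge2$, and put $v_j=K_{b+1}^{-1/2}$ for $K_b<j\le K_{b+1}$.
Given orthonormal $q_1,\ldots,q_N\in\setR^{3N}$, define $\omega_0=1$,
$\omega_j(\xi)=\inner{q_j}{\xi}/v_j$, and
\[
E_b(\xi)\coloneqq\sum_{j=K_b+1}^{K_{b+1}}
v_j^2\big(\omega_j(\xi)-\omega_{j-1}(\xi)\big)^2,\qquad b=0,\ldots,J.
\]
Thus $E_0(0)=1/K_1$, and $E_b(0)=0$ for $b\ge1$. We also regard
$\omega_j$ and $E_b$ as functions of $x=(s,\xi)$.

\begin{lemma}
\label{lem:chain}
Each $E_b$ is a convex quadratic with $8$-Lipschitz gradient, and the
following hold.
\begin{itemize}
\item[(a)] $|\omega_{K_{b+1}}-\omega_{K_b}|\le K_{b+1}\sqrt{E_b}$.
\item[(b)] For any $c_0,\ldots,c_J\ge0$, there is $\xi$ with
  $E_b(\xi)=c_b$ for all $b$ and $\norm\xi^2\le2(J+1)+\sum_bc_b$.
\item[(c)] Suppose that each objective is a fixed smooth function of $s$
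  plus a fixed linear combination of the $E_b$, and that $x^0=(s^0,0)$.
  For every deterministic method, the $q_j$ can be chosen so that
  $\omega_j(x^k)=0$ whenever $0\le k<j\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $v_j\le v_{j-1}$, the linear part of the map
$\xi\mapsto(v_j(\omega_j-\omega_{j-1}))_j$ has norm at most $2$, which
gives the Lipschitz constant. Item (a) is the Cauchy--Schwarz
inequality. For (b), take
$\xi=\sum_jv_jq_j+\sum_b\sqrt{c_b/2}\,q_{K_b+1}$ and use
$\sum_jv_j^2\le J+1$.

For (c), choose $q_k$ once $y^k$ is known, orthogonal to
$q_1,\ldots,q_{k-1}$ and to the $\xi$-parts of
$y^1,\ldots,y^k,x^1,\ldots,x^{k-1}$. These are fewer than $3N$ vectors.
Then $\omega_j(y^k)=0$ for all $j\ge k$, so the summands with index
$j>k$ vanish at $y^k$ together with their gradients. The $k$-th answer
is therefore determined by $q_1,\ldots,q_k$, and it is consistent with
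all later choices.
\end{proof}

\noindent\textbf{Problem 2.} Let $m\ge3$, $J=\lfloor(m-1)/2\rfloor$,
$s\in\setR^J$, $x^0=((1,\ldots,1),0)$, and
\[
F_1=s_1+E_0,\qquad F_{2b}=s_b,\qquad F_{2b+1}=s_b^2+E_b
\quad(b=1,\ldots,J).
\]
If $m$ is even, let $F_m=F_1$.

\begin{theorem}
\label{thm:quadlower}
Let $m\ge3$ and $J=\lfloor(m-1)/2\rfloor$, and let $\theta_m$ be the
positive root of $\theta+\theta^2+\cdots+\theta^{J+1}=1$. Every
deterministic strongly monotone first-order method for
$\mathcal Q_m(8,4m,1,3)$ satisfies
\[
\limsup_{k\to\infty}k^{2\theta_m}e(k)>0.
\]
\end{theorem}

\begin{proof}
Consider Problem~2, and write
$a_b(x)=\sqrt{F_{2b+1}(x)}\ge|s_b(x)|$. Given $x$, let $x'$ have
$s_b(x')=-a_b(x)$ for all $b\ge1$ and $E_0(x')=\cdots=E_J(x')=0$. Then
$F(x')\le F(x)$, and hence
\begin{equation}
\label{eq:gap}
mp(x)\ge E_0(x)+\sum_{b=1}^J\big(a_b(x)+s_b(x)\big),
\end{equation}
with all terms nonnegative. We also have, for $b\ge1$,
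\begin{equation}
\label{eq:lock}
s_b(x)\le0,\ \ E_b(x)=0,\ \ F(y)\le F(x)
\quad\Longrightarrow\quad s_b(y)=s_b(x),\ \ E_b(y)=0.
\end{equation}
Indeed, $s_b(y)\le s_b(x)\le0$ and $s_b(y)^2+E_b(y)\le s_b(x)^2$.
In particular, $x'$ is Pareto optimal.

On $\Omega$ we have $|s_b|\le1$ and $E_b\le1$ for $b\ge1$, and
$E_0\le3$. By Lemma~\ref{lem:chain}(b), each value in $F(\Omega)$ is
taken within squared distance $4J+2(J+1)+J+3\le4m$ of $x^0$. A point
with $s=0$ and all $E_b=0$ shows that $u_0(x^0)\ge1$, and no objective
decreases by more than $3$ on $\Omega$. Thus Problem~2 belongs to the
class.

Choose the $q_j$ by Lemma~\ref{lem:chain}(c), and put $y=x^{N-1}$. We
claim that
\begin{equation}
\label{eq:product}
E_b(y)\le m^2e(N-1)\,e(K_b-1),\qquad b=1,\ldots,J.
\end{equation}
Let $x=x^{K_b-1}$, for which $E_b(x)=0$ and $F(y)\le F(x)$. If
$s_b(x)\le0$, then $E_b(y)=0$ by~\eqref{eq:lock}. Otherwise,
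$s_b(x)=a_b(x)$, so~\eqref{eq:gap} gives
$2a_b(y)\le2a_b(x)\le me(K_b-1)$. Using~\eqref{eq:gap} again,
\[
E_b(y)=\big(a_b(y)+s_b(y)\big)\big(a_b(y)-s_b(y)\big)
\le me(N-1)\cdot2a_b(y),
\]
which proves the claim.

Since $\omega_0=1$, $\omega_N(y)=0$ and $E_0(y)\le me(N-1)$,
Lemma~\ref{lem:chain}(a) and~\eqref{eq:product} yield
\begin{equation}
\label{eq:key}
1\le\sqrt{me(N-1)}\,\Big(K_1+\sum_{b=1}^JK_{b+1}\sqrt{me(K_b-1)}\Big).
\end{equation}
Write $\theta=\theta_m$ and $c_b=\theta+\cdots+\theta^b$, and take
$K_b=\lceil N^{c_b}\rceil$ for $b\ge1$. This is admissible for large
$N$, because $0<c_1<\cdots<c_{J+1}=1$. If $e(k)=o(k^{-2\theta})$, the
relations $c_1=\theta$ and $c_{b+1}=\theta+\theta c_b$ show that the
right-hand side of~\eqref{eq:key} tends to zero as $N\to\infty$, a
contradiction.
\end{proof}

The same chain shows why a margin at the initial point has to be
assumed. Even the condition $F(x^k)\le F(x^0)$ has a cost proportional
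to $p(x^0)/u_0(x^0)$.

\begin{proposition}
\label{prop:kappa}
Let $k\ge3$ and $2\le\kappa\le2(k+1)^2$. For every deterministic method
there is a pair of convex quadratics, with $L=8$, $R=7$ and
$0<p(x^0)\le\kappa u_0(x^0)$, on which $F(x^k)\le F(x^0)$ implies
$p(x^k)\ge\kappa/(64(k+1)^2)$.
\end{proposition}

\begin{proof}
Take $J=1$, $K_1=2$, $N=k+1$, $\gamma=\kappa/(2N^2)\le1$, and
\[
F_1=s^2+\gamma E_0,\qquad F_2=s^2+E_1,\qquad x^0=(1/(2N),0).
\]
The objectives have a common zero, so $p=S$, $u_0(x^0)=1/(4N^2)$ and
$p(x^0)=(1+\kappa/2)u_0(x^0)$. On $\Omega$ we have $|s-s^0|\le1$ and
$E_0,E_1\le1$, so Lemma~\ref{lem:chain}(b) gives (A) with $R=7$.
Choose the $q_j$ so that $\omega_N(x^k)=0$. If $x^k\in\Omega$, then
$E_1(x^k)\le1/(4N^2)$. Lemma~\ref{lem:chain}(a) gives first
$|\omega_2(x^k)|\le1/2$ and then $E_0(x^k)\ge1/16$. Thus
$p(x^k)\ge\gamma/32$.
\end{proof}

\section{The proposed methods}
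\label{sec:methods}

We now give three methods that complement these bounds. Each keeps a
current point $x$ and reports it after every oracle call. The routine
$\mathcal A_j$ of Lemma~\ref{lem:fista} always starts from $x^0$ and uses
$j$ calls.

The first method applies an MFISTA-type test to the augmented Chebyshev
function of Steuer and Choo~\cite{SC83},
\[
\Psi_\rho(z)\coloneqq\rho\big(S(z)-S(x^0)\big)+(1-\rho)\Phi_{x^0}(z).
\]
Its points $z^j$ come from a single run of the routine, so each pass of
the loop costs two calls.

\begin{algorithm}[H]
\caption{Weakly monotone method}
\label{alg:weak}
\begin{algorithmic}[1]
\REQUIRE $x:=x^0$, $\kappa\ge p(x^0)/u_0(x^0)$, $\rho:=1/(2\kappa)$.
\FOR{$j=1,2,\ldots$}
\STATE $z^j:=\mathcal A_j(\Psi_\rho)$
\STATE If $F(z^j)\le F(x^0)$ and $\Psi_\rho(z^j)\le\Psi_\rho(x)$, set $x:=z^j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second method nearly solves the problem defining $p(x)$, but moves
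only a short way toward the solution in order to preserve the margin
$u_0(x)$. The numbers $U$ and $P$ will bound $u_0(x)$ from below and
$p(x)$ from above.

\begin{algorithm}[H]
\caption{Strongly monotone method for quadratics}
\label{alg:quad}
\begin{algorithmic}[1]
\REQUIRE $x:=x^0$, $U:=\delta$, $P:=\Delta$.
\FOR{$j=1,2,\ldots$}
\FOR{$l=1,\ldots,4j^2$}
\STATE $\alpha:=1/(4j^2)$, $\rho:=U/(2P)$, $\tau:=\alpha^2U/2$,
  $T:=\lceil\sqrt{8LR/U}/\alpha\rceil$
\STATE $z:=\mathcal A_T(\Psi)$, where
  $\Psi:=\rho(S-S(x))+(1-\rho)\max\{\Phi_x,-\tau\}$
\STATE $x:=x+\alpha(z-x)$, $U:=(1-2\alpha)^2U$, $P:=(1-\alpha+\alpha^2)^2P$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The third method approaches a minimizer of $\Psi_\rho$ along an
approximate line segment. We will see that if this ever violates
monotonicity, then $u_0$ controls $p$ from that moment on.

\begin{algorithm}[H]
\caption{Strongly monotone method for two quadratics}
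\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $\rho:=\delta/(2\Delta)$, $\varepsilon:=\rho\delta/(600\sqrt\Delta)$,
  $\tau_j:=2^{-j}$, $T_j:=\lceil\sqrt{2LR}/(\varepsilon\tau_j)\rceil$.
\STATE $x:=w^0:=x^0$, $\zeta^0:=\mathcal A_{T_0}(\Psi_\rho)$, $\text{phase}:=1$
\FOR{$j=1,2,\ldots$}
\IF{$\text{phase}=1$}
\STATE $\zeta^j:=\mathcal A_{T_j}(\Psi_\rho)$, $w^j:=\zeta^j+\tau_j(x^0-\zeta^j)$
\STATE If $F(\zeta^j)\le F(w^j)\le F(w^{j-1})$, set $x:=w^j$.
  Otherwise, set $x:=\zeta^{j-1}$ and $\text{phase}:=2$.
\ELSE
\STATE $z:=\mathcal A_{T_j}(\Phi_x)$. If $F(z)\le F(x)$, set $x:=z$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
\label{sec:conv}

We begin with the weakly monotone benchmark. On the class
$\mathcal C_m(L,R,\delta,\Delta)$, it applies with
$\kappa=\Delta/\delta$.

\begin{proposition}
\label{prop:weak}
Assume (A) and $u_0(x^0)>0$. Algorithm~\ref{alg:weak} is weakly
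monotone, its current point stays in $\Omega$, and after $2j$ calls
\[
u_0(x)\le\frac{4LR}{(j+1)^2},\qquad p(x)\le\frac{4\kappa LR}{(j+1)^2}.
\]
\end{proposition}

\begin{proof}
The first two claims follow from Step~3, since $\Psi_\rho$ increases
when all objectives do. Put $\eta=2LR/(j+1)^2$ and $u=u_0(x^0)$. If
$u<2\eta$, the bounds hold at $x^0$, and hence on $\Omega$. Otherwise,
comparison with a point attaining $u$ gives
$\Psi_\rho(z^j)\le-u+\eta\le-\rho p(x^0)$, so $z^j\in\Omega$ by
Lemma~\ref{lem:mult}(b). Thus $\Psi_\rho(x)\le\Psi_\rho(z^j)$. If
$F(w)\le F(x)$, then $\Psi_\rho(x)-\Psi_\rho(w)$ is at most $\eta$, and
it is at least both $\min_i(F_i(x)-F_i(w))$ and $\rho(S(x)-S(w))$.
\end{proof}

By Proposition~\ref{prop:kappa}, the order $\kappa LR/k^2$ is optimal
for deterministic methods that stay in $\Omega$. We turn to strong
monotonicity. The next lemma says that, for quadratics and small
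$\alpha$, the margin shrinks at most about as fast as the square of our
bound on the gap.

\begin{lemma}
\label{lem:step}
Let all $F_i$ be convex quadratics, $x\in\Omega$, $u_0(x)>0$,
$F(z)\le F(x)$, and $x^+=x+\alpha(z-x)$ with $0\le\alpha\le1/2$.
\begin{itemize}
\item[(a)] We have $u_0(x^+)\ge(1-2\alpha)^2u_0(x)$.
\item[(b)] If $p(x)\le P$ and $S(z)-S(x)\le-p(x)+\alpha^2P$, then
  $p(x^+)\le(1-\alpha+\alpha^2)^2P$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $w$ attain $u_0(x)$. Put $\beta=(1-2\alpha)^2$,
$\gamma=\alpha(1-2\alpha)$ and $w^+=x^+ +\beta(w-x)+\gamma(z-x)$. With
$Q_i(h)=\frac12\inner{h}{\nabla^2F_i\,h}$, expansion around $x$ gives the
identity
\begin{align*}
F_i(w^+)-F_i(x^+)={}&\beta\big(F_i(w)-F_i(x)\big)+\gamma\big(F_i(z)-F_i(x)\big)\\
&-\alpha(1-\alpha)\beta\,Q_i(2w-x-z).
\end{align*}
The right-hand side is at most $-\beta u_0(x)$ for every $i$.

(b) The function $\Lambda$ of Lemma~\ref{lem:mult}(a) is a nonnegative
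quadratic. It is thus the squared norm of an affine map, and
$\sqrt\Lambda$ is convex. From $\Lambda(x)\le P$ and
$\Lambda(z)\le\alpha^2P$, we get
$\Lambda(x^+)\le(1-\alpha+\alpha^2)^2P$. Finally, $F(w)\le F(x^+)$
implies $S(x^+)-S(w)\le\Lambda(x^+)-\Lambda(w)\le\Lambda(x^+)$.
\end{proof}

\begin{theorem}
\label{thm:quadupper}
On $\mathcal Q_m(L,R,\delta,\Delta)$, Algorithm~\ref{alg:quad} is
strongly monotone and satisfies $e(k)\le C(1+\log k)^4/k$ for all
$k\ge1$, where $C$ depends only on $L$, $R$, $\delta$ and $\Delta$.
\end{theorem}

\begin{proof}
We show by induction that $x\in\Omega$ and $U\le u_0(x)\le p(x)\le P$.
Suppose that this holds before Step~3. Let $w'$ attain $p(x)$, let $w''$
attain $u_0(x)$, and put $w=(1-\alpha^2/2)w'+(\alpha^2/2)w''$. Then
$\Phi_x(w)\le-\tau$ and $S(w)-S(x)\le-(1-\alpha^2/2)p(x)-\tau$. Since
$\rho\alpha^2P=\tau$, we obtain $\Psi(w)\le-\rho p(x)-\tau/2$.
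Moreover, $2LR/(T+1)^2\le\tau/2$, so Lemma~\ref{lem:fista} gives
\[
\Psi(z)\le-\rho p(x).
\]
By Lemma~\ref{lem:mult}(b), $F(z)\le F(x)$, so Step~5 increases no
objective. The definition of $\Psi$ also gives
$S(z)-S(x)\le-p(x)+\tau/\rho=-p(x)+\alpha^2P$.
Lemma~\ref{lem:step} completes the induction.

Each outer iteration consists of $1/\alpha$ steps with $\alpha\le1/4$,
and
\[
(1-\alpha+\alpha^2)^{2/\alpha}\le\exp(-2+2\alpha),\qquad
(1-2\alpha)^{1/\alpha}\ge\exp(-2-4\alpha).
\]
As $\sum_j1/(4j^2)<1/2$, we have $P\le\Delta\exp(1-2j)$ after outer
iteration $j$, and $\sqrt U\ge\sqrt\delta\exp(-2j-2)$ during it. A step
costs at most $T+1$ calls, so the first $j$ outer iterations cost
$O(j^4\exp(2j))$ calls. If exactly $j$ of them are complete at call $k$,
then $\exp(-2j)=O((j+1)^4/k)$. This proves the bound when $j\le\log k$.
When $j>\log k$, we have $\exp(-2j)\le1/k^2$ directly.
\end{proof}

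\begin{theorem}
\label{thm:two}
On $\mathcal Q_2(L,R,\delta,\Delta)$, Algorithm~\ref{alg:two} is
strongly monotone and satisfies $e(k)\le C/k^2$ for all $k\ge1$, where
$C$ depends only on $L$, $R$, $\delta$ and $\Delta$.
\end{theorem}

\begin{proof}
Let $z^*$ minimize $\Psi_\rho$ on $\Omega$, so that
$\Psi_\rho(z^*)\le-\delta$. By Lemma~\ref{lem:mult}(b),
$\Psi_\rho>-\delta/2$ outside $\Omega$. Hence $z^*$ is a global
minimizer, and $\zeta^0\in\Omega$ because $\varepsilon^2\le\delta/2$.
Strong monotonicity now follows from the tests in Steps~5 and~7.

The optimality condition for the maximum of two smooth functions gives
weights $\lambda_1,\lambda_2\in[\rho/2,1]$ such that
$\phi_i\coloneqq\lambda_i(F_i-F_i(z^*))$ satisfy
$\nabla(\phi_1+\phi_2)(z^*)=0$ and
$\phi_1+\phi_2\le\Psi_\rho-\Psi_\rho(z^*)$. We can thus write
\[
\phi_1(z^*+h)=\inner gh+Q_1(h),\qquad
\phi_2(z^*+h)=-\inner gh+Q_2(h),
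\]
with positive semidefinite quadratic forms $Q_i$. Define the seminorm
$|h|=\sqrt{Q_1(h)+Q_2(h)}$ and the number
$\gamma=\sup\{\inner gh\mid|h|\le1\}\in[0,\infty]$. Whenever
$F(w)\le F(y)$, we have
\begin{equation}
\label{eq:semi}
0\le\rho\big(S(y)-S(w)\big)\le|y-z^*|^2-|w-z^*|^2.
\end{equation}
In particular, $p(y)\le|y-z^*|^2/\rho$.

Put $d=x^0-z^*$ and $B=2\sqrt\Delta$. Then
$|d|^2\le-\Psi_\rho(z^*)\le S(x^0)-S(z^*)\le\Delta$. Also,
$(1-\rho)\Phi_{x^0}(z^*)\le-\delta+\rho\Delta=-\delta/2$, so
$\phi_i(x^0)\ge\rho\delta/4$. Lemma~\ref{lem:fista} gives
\begin{equation}
\label{eq:near}
|\zeta^j-z^*|\le\varepsilon\tau_j,\qquad
|w^j-z^*-\tau_jd|\le\varepsilon\tau_j,\qquad
|w^j-z^*|\le B\tau_j.
\end{equation}
Therefore, $p(x)=O(\tau_j^2)$ after either outcome of Step~5.

We next show that the test in Step~5 succeeds if
$\gamma\le16\varepsilon\tau_j$. In that case
$|\inner gh|\le16\varepsilon\tau_j|h|$ for all $h$. For $i=1,2$ and
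$l\in\{j-1,j\}$, \eqref{eq:near} then gives
\begin{gather*}
|\phi_i(w^l)-\tau_l^2Q_i(d)|
\le16B\varepsilon\tau_j\tau_l+2B\varepsilon\tau_l^2
\le40B\varepsilon\tau_j^2,\\
|\phi_i(\zeta^j)|\le17B\varepsilon\tau_j^2,\qquad
Q_i(d)\ge\rho\delta/4-16B\varepsilon\ge57B\varepsilon.
\end{gather*}
Since $\tau_{j-1}^2=4\tau_j^2$, these imply
$\phi_i(\zeta^j)\le\phi_i(w^j)\le\phi_i(w^{j-1})$.

Now suppose that the test fails at iteration $j$, and put
$r=\varepsilon\tau_{j-1}$. Then $\gamma>8r$, so there is $h$ with
$|h|\le1$ and $\inner gh=8r$. Let $F(w)\le F(y)\le F(\zeta^{j-1})$.
By~\eqref{eq:semi} and~\eqref{eq:near}, $|w-z^*|\le|y-z^*|\le r$, and
\[
D\coloneqq\sum_{i=1}^2\big(\phi_i(y)-\phi_i(w)\big)\in[0,r^2].
\]
Exchanging the indices and the sign of $h$ if necessary, assume that
$\phi_1(y)-\phi_1(w)\ge D/2$. For $t=D/(32r)$, passing from $w-z^*$ to
$w+th-z^*$ increases each $Q_i$ by at most $2rt+t^2\le4rt$. Hence
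\begin{align*}
\phi_1(w+th)&\le\phi_1(w)+12rt\le\phi_1(y)-D/8,\\
\phi_2(w+th)&\le\phi_2(w)-4rt\le\phi_2(y)-D/8.
\end{align*}
As $\lambda_i\le1$, we get $u_0(y)\ge D/8$. With~\eqref{eq:semi}, this
proves that $p(x)\le8u_0(x)/\rho$ throughout the second phase.

At any iteration $j$ of that phase,
$\Phi_x(z)+u_0(x)\le\varepsilon^2\tau_j^2$. The left-hand side is at
least $u_0(z)$, and it exceeds $u_0(x)$ if $z$ is rejected. Thus
$p(x)=O(\tau_j^2)=O(4^{-j})$ after iteration $j$ in both phases. The
first $j$ iterations cost $O(2^j)$ calls, and the result follows.
\end{proof}

To summarize the quadratic case, let $r_m$ be the supremum of all $r$
such that, for every choice of the four parameters, some deterministic
strongly monotone method has $e(k)=O(k^{-r})$ on
$\mathcal Q_m(L,R,\delta,\Delta)$.

\begin{corollary}
We have $r_2=2$ and $r_3\le\sqrt5-1$. For all $m\ge3$,
\[
1\le r_m\le1+\Big(\frac{\sqrt5-1}2\Big)^{\lfloor(m+3)/2\rfloor}.
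\]
In particular, $r_m\to1$ as $m\to\infty$.
\end{corollary}

\begin{proof}
Summing the geometric series gives $2\theta_m=1+\theta_m^{J+2}$, and
$\theta_m\le\theta_3=(\sqrt5-1)/2$. Everything except $r_2\le2$ now
follows from Theorems~\ref{thm:quadlower}, \ref{thm:quadupper}
and~\ref{thm:two}. That last bound is classical. With $J=0$, $N=k+1$
and $x^0=(1,0)$, the problem $F_1=F_2=s^2+E_0$ lies in
$\mathcal Q_2(8,2,1,2)$, and Lemma~\ref{lem:chain} gives
$e(k)\ge1/(k+1)^2$.
\end{proof}

\section{Final remarks}
\label{sec:final}

Given a positive initial margin, the $O(1/k^2)$ guarantee
of~\cite{NFY22} can be extended to Pareto optimality on smooth convex
problems while retaining weak monotonicity and $F(x^k)\le F(x^0)$.
Asking for two nonincreasing objectives per step already rules out
every uniform rate. For many quadratic objectives, strong monotonicity
costs deterministic methods essentially the whole gain of acceleration.

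Theorems~\ref{thm:norate} and~\ref{thm:quadlower} concern the worst case
over a class, and their examples grow in dimension with $k$. They do not
exclude convergence on each fixed problem. They also use that the final
$k$ is unknown, since a method that knew it could stay at $x^0$ and move
once, to the output of Algorithm~\ref{alg:weak}. We have not determined
$r_m$ for any fixed $m\ge3$, and we do not know whether randomization
improves the rates for quadratics.

\end{document}
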